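# A One-Induction Proof Of The Optimality Conditions For The Generalized Bellman Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones and Peet characterized the solutions of Multi-Stage Optimization Problems (MSOP's) whose cost is a composition of strictly monotonic maps: an input sequence is optimal exactly when each input attains the infimum in a Generalized Bellman's Equation (GBE). Their proof has four parts, namely an interchange lemma, an identification of the value function, a sufficiency argument and a necessity argument. In this paper we obtain the value function, sufficiency and necessity from one chain of three inequalities inside one backward induction. The proof uses no auxiliary result and no additional hypothesis.

## 1 Introduction

Many questions in control and economics lead to a Multi-Stage Optimization Problem (MSOP):

$$
\begin{aligned}
&\min_{\mathbf u,\mathbf x}\ J(\mathbf u,\mathbf x)\quad\text{subject to:}\\
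&x(0)=x_0,\qquad x(t)\in X_t\ \text{ for } t=0,\dots,T,\\
&x(t+1)=f(x(t),u(t),t),\quad u(t)\in U\ \text{ for } t=0,\dots,T-1,
\end{aligned}\tag{1}
$$

where $\mathbf u=(u(0),\dots,u(T-1))$ and $\mathbf x=(x(0),\dots,x(T))$. The data are 1) a horizon $T\in\mathbb N$, 2) constraint sets $X_t\subset\mathbb R^n$ and $U\subset\mathbb R^m$, 3) dynamics $f$, 4) an initial state $x_0\in X_0$, and 5) a real-valued cost $J$.

When $J$ is a sum of stage costs, Problem (1) can be solved by Dynamic Programming (DP) [1]. Jones and Peet [5] treat costs of the nested form

$$
J(\mathbf u,\mathbf x)=\phi_0\big(x(0),u(0),\phi_1(x(1),u(1),\dots\phi_T(x(T))\dots)\big).\tag{2}
$$

With $\Gamma_{x,t}:=\{u\in U: f(x,u,t)\in X_{t+1}\}$, their Generalized Bellman's Equation (GBE) is

$$
\begin{aligned}
V(x,T)&=\phi_T(x) &&\text{for } x\in X_T,\\
V(x,t)&=\inf_{u\in\Gamma_{x,t}}\phi_t\big(x,u,V(f(x,u,t),t+1)\big) &&\text{for } x\in X_t,\ 0\le t<T.
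\end{aligned}\tag{3}
$$

Their main result [5, Theorem 10] says that, under the hypotheses recalled in Section 2, a feasible pair solves (1) if and only if each of its inputs attains the infimum in (3). We reprove it in Theorem 3, together with the two propositions on which it rests in [5].

The idea is to fix the first input and compare an arbitrary continuation with a minimizing sequence of continuations. This gives one chain of inequalities, Eqn. (6). The chain identifies $V$ as the optimal cost, and its case of equality is the optimality condition.

The ingredients are classical. Monotonicity as the basis of DP is due to Mitten [6] and Denardo [4]; see also Morin [7]. Continuity along decreasing sequences is used to handle unattained infima by Bertsekas and Shreve [3]; see also [2]. The closest earlier work to our induction step is the interchangeability principle of Shapiro [10] and its two-stage consequence in Pichler, Liu and Shapiro [8, Theorem 3.7], where strict monotonicity turns a sufficient condition into a necessary one. More recently, generalized Bellman equations for stochastic problems have been derived by Rosas, Hyland and Polani [9], assuming the optimal value is attained, and by Šmíd [11], using monotonicity and upper continuity. Our contribution is only a shorter proof, which we compare with earlier ones in Section 3.

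## 2 Multi-Stage Optimization Problems With Nested Cost Functions

In this section we recall the hypotheses of [5], prove the theorem, and illustrate the hypotheses with examples. We write $Z_t$ for the image of $\phi_t$.

**Definition 1** ([5, Defn. 3]). A cost $J$ of Form (2), with real-valued representation maps $\{\phi_t\}_{t=0}^T$, is **naturally monotonically backward separable** if each $Z_t$ is bounded and, for all $t<T$ and $(x,u)\in X_t\times U$, the map $g=\phi_t(x,u,\cdot)$ satisfies:

- **(M)** $g$ is nondecreasing on $Z_{t+1}$.
- **(C)** If $z_1\ge z_2\ge\cdots$ lie in $Z_{t+1}$ and converge to $v\in\mathbb R$, then $g(z_j)\to g(v)$.

The representation maps are **strictly monotonic** if every such $g$ also satisfies:

- **(S)** $g$ is strictly increasing on $Z_{t+1}$.

As in [5], Condition (C) presupposes that $g$ is defined at the limit $v$, which may lie outside $Z_{t+1}$. We assume neither (M) nor (S) at such points.

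We next name the feasible input sequences that start at an intermediate time.

**Definition 2.** Let $x\in X_t$. For $t=T$, the only **tail** from $(x,T)$ is the empty sequence, and its **cost** is $J_T(x,\emptyset):=\phi_T(x)$. For $t<T$, a **tail** from $(x,t)$ is a sequence $(u,\mathbf w)$, where $u\in\Gamma_{x,t}$ and $\mathbf w$ is a tail from $(f(x,u,t),t+1)$. Its **cost** is

$$
J_t(x,(u,\mathbf w)):=\phi_t\big(x,u,J_{t+1}(f(x,u,t),\mathbf w)\big).\tag{4}
$$

Given a solution $V$ of the GBE, the tail $(u,\mathbf w)$ is **greedy** if $u$ attains the infimum in (3) at $(x,t)$ and $\mathbf w$ is greedy. The empty tail is greedy.

The cost of a tail from $(x,t)$ lies in $Z_t$. The tails from $(x_0,0)$ are exactly the feasible input sequences of (1), and their cost is $J$.

### 2.1 Main Result: The Value Function And The Optimal Inputs In One Induction

Parts (a), (b) and (c) below give, respectively, Proposition 8, Proposition 9 and the remaining half of Theorem 10 in [5].

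**Theorem 3 (Necessary and sufficient conditions).** *Let $J$ be naturally monotonically backward separable (Defn. 1), let $\Gamma_{x,t}\neq\emptyset$ for all $t<T$ and $x\in X_t$, and let $V$ be a real-valued solution of the GBE (3). Then for all $t\in\{0,\dots,T\}$ and $x\in X_t$:*

*(a) $V(x,t)$ is the infimum of the costs of the tails from $(x,t)$.*

*(b) Every greedy tail from $(x,t)$ has cost $V(x,t)$.*

*(c) If (S) holds, every tail from $(x,t)$ with cost $V(x,t)$ is greedy.*

*In particular, if (S) holds, then $(\mathbf u^*,\mathbf x^*)$ solves the MSOP (1) if and only if $x^*(0)=x_0$ and, for $k=0,\dots,T-1$,*

$$
\begin{aligned}
&u^*(k)\in\arg\inf_{u\in\Gamma_{x^*(k),k}}\phi_k\big(x^*(k),u,V(f(x^*(k),u,k),k+1)\big),\\
&x^*(k+1)=f(x^*(k),u^*(k),k).
\end{aligned}\tag{5}
$$

**PROOF.** At $t=T$ the only tail is greedy and costs $\phi_T(x)=V(x,T)$, so (a)–(c) hold. Suppose they hold at time $t+1$. Take $x\in X_t$ and any $u\in\Gamma_{x,t}$, and put

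$$
y=f(x,u,t),\qquad g=\phi_t(x,u,\cdot),\qquad v=V(y,t+1).
$$

By (a) at time $t+1$, there are tails $\mathbf w_j$ from $(y,t+1)$ whose costs $z_1\ge z_2\ge\cdots$ converge to $v$. If some tail from $(y,t+1)$ costs exactly $v$, we take every $\mathbf w_j$ to be that tail. By (M) and (C), the sequence $g(z_j)$ is nonincreasing with limit $g(v)$.

Let $\mathbf w$ be any tail from $(y,t+1)$, and let $z$ be its cost. Either $z>v$, or $z=v=z_j$ for all $j$. In both cases $z_j\le z$ for all large $j$. For those $j$,

$$
\boxed{\,V(x,t)\ \le\ g(v)\ \le\ g(z_j)\ \le\ g(z)\ =\ J_t(x,(u,\mathbf w)),\,}\tag{6}
$$

where the first inequality is the GBE, the second holds because $g(z_j)$ decreases to $g(v)$, and the third is (M).

(a) By (6), $V(x,t)$ is a lower bound for the costs of all tails from $(x,t)$. Any lower bound is at most the cost $g(z_j)$ of $(u,\mathbf w_j)$ for every $j$, and hence at most $g(v)$. Since $u$ was arbitrary, the GBE shows that it is at most $V(x,t)$.

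(b) If $(u,\mathbf w)$ is greedy, then $g(v)=V(x,t)$ by definition, and $z=v$ by (b) at time $t+1$. So its cost $g(z)$ equals $V(x,t)$.

(c) If $(u,\mathbf w)$ has cost $V(x,t)$, then all three inequalities in (6) are equalities. The first says that $u$ attains the infimum in (3). The third, with (S), gives $z=z_j$ for all large $j$, so $z=v$. By (c) at time $t+1$ the tail $\mathbf w$ is greedy, and therefore so is $(u,\mathbf w)$.

This completes the induction. Eqn. (5) with $x^*(0)=x_0$ says exactly that $\mathbf u^*$ is a greedy tail from $(x_0,0)$ with state sequence $\mathbf x^*$. The last assertion is thus (a)–(c) at $(x_0,0)$. $\blacksquare$

**Remark 4.** Boundedness of the sets $Z_t$ was not used, so Theorem 3 holds without it whenever the GBE has a real-valued solution. Taking $\phi_t(x,u,z)=c_t(x,u)+z$ then gives Bellman's classical conditions [5, Corollary 11] with no bound on the stage costs.

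The role of boundedness is to guarantee that such a solution exists. Indeed, $V$ can be constructed during the induction. The number $g(v)$ is defined because $v$ is the limit of a nonincreasing sequence in $Z_{t+1}$. The argument for (a) then identifies the right-hand side of (3) as the infimum of a nonempty subset of $Z_t$, which is finite.

### 2.2 Examples: The Role Of Each Hypothesis

The examples below are not part of the proof. The first two show that neither (S) nor (C) can be deleted from the theorem.

**Example 1 (Without strict monotonicity).** Let $T=2$, $X_t=U=\{0,1\}$, $x_0=0$ and $f(x,u,t)=u$, with

$$
\phi_2(x)=x,\qquad\phi_1(x,u,z)=z,\qquad\phi_0(x,u,z)=\max\{1,z\}.
$$

Every hypothesis except (S) holds. Since $J\equiv1$, all input sequences are optimal, but only those with $u(1)=0$ are greedy.

**Example 2 (Without continuity).** Let $T=2$, $X_0=\{0\}$, $X_1=\{0,1\}$, $X_2=(0,1]$ and $U=[0,1]$. Let $f(x,u,t)=\max\{x,u\}$, with

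$$
\phi_2(x)=x,\qquad\phi_1(x,u,z)=z,\qquad\phi_0(x,u,z)=z+2(1-u)\mathbf 1_{\{z>0\}}.
$$

Every hypothesis except (C) holds. The feasible first inputs are $u(0)=1$, which always leads to cost $1$, and $u(0)=0$, which always leads to a cost above $2$. However, $V(0,1)=0$ and $V(1,1)=1$, so the expression minimized in (3) at $(0,0)$ equals $0$ for $u=0$ and $1$ for $u=1$. Optimal sequences therefore exist, and none is greedy.

The last example explains why the proof applies (S) only to the costs $z_j$ and $z$, and never to values of $V$.

**Example 3 (Strictness can be lost at a limit).** Let $Z_{t+1}=\{0\}\cup(1,2]$ and $g(z)=\max\{z-1,0\}$. Then $g$ satisfies (M), (C) and (S). Both $0$ and $1$ are infima of subsets of $Z_{t+1}$, yet $g(0)=g(1)$.

## 3 Comparison With Earlier Proofs

The following table shows what becomes of each part of the proof in [5].

| Part of [5] | Argument in [5] | Argument here |
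|---|---|---|
| Lemma 6 | Interchange of nested infima, by two inequalities, a subsequence and monotone convergence | One application of (M) and (C) |
| Proposition 8 | Backward induction using Lemma 6 | Read off from (6) |
| Proposition 9 | Expansion of the GBE through all $T$ stages | Substitute $z=v$ |
| Theorem 10 | Contradiction, by splicing input sequences and reusing Lemma 6 and Proposition 8 | Equality in (6) |

The main saving is in necessity. In [5], a strict inequality at a non-greedy stage $k$ is carried out through $\phi_{k-1},\dots,\phi_0$, after an infimum has been carried in through the same maps. The two numbers compared there need not belong to $Z_k$, so by Example 3 that step needs further justification when (S) is assumed only on the image. Our proof handles one representation map at a time and applies (S) only to costs of actual tails, so the issue does not arise.

A second route is abstract DP [3, Chapter 3], [2, Section 4.2]. There the value identity is proved with sequences of nearly optimal feedback policies. A separate result shows that attaining the infimum characterizes the policies that are optimal from every state at every stage. Theorem 3 concerns an input sequence known to be optimal from one initial state only, so that route needs a third argument based on strict monotonicity. Our proof uses no policies, and one sequence of real numbers serves all three purposes.

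A third route is to iterate a two-stage theorem such as [8, Theorem 3.7], whose conclusions have the same three-part shape as (a)–(c). That theorem is deduced from a separate interchangeability principle [8, Proposition 3.6], stated for functionals that are monotone on a whole function space, under a lower semicontinuity or attainment assumption. These hypotheses are not part of Defn. 1. Eqn. (6) proves the deterministic step directly, without them.

The last two frameworks also cover stochastic problems, which our argument does not address.

## 4 Conclusion

We have proved the optimality conditions of Jones and Peet at full strength, along with their value function and sufficiency results, by one backward induction on one chain of inequalities. Monotonicity and continuity produce the chain and show that the GBE computes the optimal cost. Strict monotonicity is needed only to read off the case of equality, and boundedness only to ensure that the GBE has a finite solution.
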